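# Conservative Policy Optimization in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimistic importance sampling achieves $\tilde{\mathcal O}(\sqrt T)$ regret in policy optimization while protecting a baseline. On a continuous parameter space, however, it takes time exponential in the dimension. We determine what polynomial time allows. A learner that may reuse its own exploration noise is conservative and has expected regret $\tilde{\mathcal O}(\sqrt T)$, in nearly linear time and with no dependence on the dimension. For a learner that must redraw its noise in every episode, the best polynomial-time regret with Gaussian policies is $\Theta(T/\sqrt{\log T})$ on a cube and $T/(\log T)^{1\pm o(1)}$ on a ball. The algorithms are unconditional. The two matching computational lower bounds assume, respectively, Gap-ETH and the hardness of spiked tensor detection.

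## 1 Introduction

Reinforcement learning looks for a policy that collects a large reward in an unknown environment. Policy optimization (PO) searches within a parametric family of stochastic policies. Gradient methods do this cheaply, but without assumptions on the environment they only reach stationary points.

A deployed learner has to meet two further demands. It should have small regret against the best policy in the family, and it should never fall far behind the baseline that it replaces. The second demand is known as conservative exploration (Wu et al., 2016; Garcelon et al., 2020).

Papini et al. (2019) obtained $\tilde{\mathcal O}(\sqrt T)$ regret for families with bounded Rényi divergence. Azize and Gaizi (2021) and Daoudi et al. (2023) made this method conservative, and Metelli et al. (2021) and Eldowa et al. (2024) developed the statistical theory. Computation has remained the obstacle. In dimension $d$, Azize and Gaizi search $\lceil\sqrt t\,\rceil^d$ grid points in round $t$, and they leave efficient optimization open. Recent oracle-efficient methods (Banihashem and Hajiaghayi, 2026) assume a routine that performs the global search.

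We answer the question without an oracle. The answer depends on whether the learner may replay the random seed that drives its exploration. Below, $v$ bounds the divergence from the baseline.

| Exploration noise | Policy family | Best regret in polynomial time |
|---|---|---|
| may be replayed | any, divergence at most $v$ | $\tilde\Theta(\sqrt{vT})$, independent of $d$ |
| always redrawn | Gaussian, means in a cube | $\Theta(T/\sqrt{\log T})$ |
| always redrawn | Gaussian, means in a ball | $T/(\log T)^{1\pm o(1)}$ |

The last two rows hold after a burn-in, and their lower bounds are conditional. They come from determining the time needed to find a globally $\varepsilon$-optimal policy. Its exponent is of order $\varepsilon^{-2}$ for a cube, but only about $\varepsilon^{-1}$ for a ball, that is, for a KL trust region.

The closest separation that we know is due to Foster et al. (2025). For linear softmax policies, they show that exploring within the family is hard, while exploring outside it is tractable. Their algorithm needs realizability. Ours assume nothing about the payoff beyond boundedness.

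## 2 Preliminaries

### 2.1 The Policy Optimization Problem

Each arm $x\in\mathcal X$ defines a distribution $p_x$ over *seeds* $z$. Executing a seed runs one episode and returns a payoff in $[0,1]$. Given the seed, the payoff has a fixed law with unknown mean $f(z)$ and is independent of the past. In parameter-based PO, $p_x$ is a hyperpolicy and $z$ is the policy parameter drawn from it. Write

$$\mu(x)=\mathbb E_{z\sim p_x}f(z),\qquad \mu^\star=\sup_{x\in\mathcal X}\mu(x),\qquad d_2(P\|Q)=\mathbb E_Q\big[(dP/dQ)^2\big].$$

The baseline arm $x_b\in\mathcal X$ has law $p_b$ and value $\mu_b$.

Throughout, $g\sim\mathcal N(0,I_d)$, $B_r$ is the centered Euclidean ball of radius $r$, and $c,C$ are positive constants. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. For a tensor $A$ of order $j$, let $A[w]=\langle A,w^{\otimes j}\rangle$.

### 2.2 Gaussian Policies

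Gaussian hyperpolicies with a fixed covariance take the following form after an affine change of variables.

**Assumption 1.** We have $p_x=\mathcal N(x,I_d)$ and $x_b=0$. The set $\mathcal X\subseteq B_r$ is convex and compact, with $r\ge1$.

Here $d_2(p_x\|p_{x'})=e^{\|x-x'\|^2}\le e^{4r^2}$, and $\mu$ is 1-Lipschitz. For fixed $r$, the assumptions of Azize and Gaizi (2021) therefore hold with constants independent of $d$.

Assumption 1 also covers action-based PO with linear Gaussian policies. Measure actions from the baseline's mean action, in units of the noise. Policy $\pi_x$ then plays $a_h\sim\mathcal N(\Phi_hx,I)$, where $\Phi_h$ is any feature matrix computed from the history. For bounded features, rescale $x$ so that $\sum_h\Phi_h^\top\Phi_h\preceq I$ along every trajectory.

**Lemma 2.** There are history-dependent policies $\pi^z$, $z\in\mathbb R^d$, computable in polynomial time, with the following property. For every $x$ and every environment, running $\pi^z$ with $z\sim\mathcal N(x,I_d)$ gives the same trajectory law as running $\pi_x$.

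The proof, in Appendix A, is a matrix version of a simulation used for adaptive composition in Gaussian differential privacy (Smith and Thakurta, 2022).

## 3 Problem Formalization

We compare two protocols. In each, $m_t$ is the mean payoff of the choice made in round $t$.

- **Resampling.** The learner picks $x_t\in\mathcal X$. A fresh seed $z_t\sim p_{x_t}$ is observed and executed, and $m_t=\mu(x_t)$. This is the protocol of Papini et al. (2019) and Azize and Gaizi (2021).
- **Replay.** The learner keeps a list of independent seeds $z_1,z_2,\dots$ drawn from $p_b$. It either plays the baseline, with $m_t=\mu_b$, or executes a listed seed $z_i$, with $m_t=f(z_i)$.

Replay reuses only the learner's randomness. It needs no simulator and no control over the environment.

In both protocols, $\mathrm{Regret}(T)=T\mu^\star-\sum_{t\le T}m_t$. The conservative constraint is

$$\sum_{s\le t}m_s\ \ge\ (1-\alpha)\,t\,\mu_b\qquad\text{for all }t\le T. \tag{1}$$

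Running times count arithmetic operations, random draws and projections onto $\mathcal X$. We treat convex programs as solved exactly. Solving them to a small inverse-polynomial tolerance changes only constants. We take $\varepsilon,\delta\in(0,1/2]$.

## 4 Algorithms

The first algorithm never searches $\mathcal X$. It treats baseline seeds as bandit arms and charges each a handicap proportional to its position in the list. Let $\ell=\log(2T^2/\delta)$ and $L=3\ell\log(eT)$. Let $\lambda_t$ be the smallest integer power of two that is at least

$$\sqrt{\frac{L}{vt}}+\frac{L}{\alpha\mu_bt}.$$

> **Algorithm 1: Conservative Seed Replay**
>
> **Input:** $v\ge1$, $\alpha\in(0,1]$, $\mu_b>0$, $\delta$, $T$.
>
> Draw $z_1,\dots,z_T$ from $p_b$. For $t=1,\dots,T$:
> 1. If seed $i$ has been executed $n_i\ge1$ times with average payoff $\bar y_i$, set $U_i=\min\{1,\bar y_i+\sqrt{\ell/(2n_i)}\}$. Otherwise set $U_i=1$.
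> 2. Select $i$ maximizing $U_i-\lambda_ti$.
> 3. Execute $z_i$ if $U_i-\lambda_ti>\mu_b$. Otherwise play the baseline.

Handicaps come from Lattimore (2015), and sampling a list of arms is standard for infinitely many arms (Wang et al., 2008). Huang et al. (2025) study selection among baseline samples under the same divergence condition, given a reward model. The new point is that a linear handicap competes online with the whole divergence ball and also enforces (1).

The second algorithm follows the resampling protocol, under Assumption 1. It builds a seminorm $N$ that controls the variation of $\mu$ and is small on Gaussian vectors. Random Gaussian points then cover $\mathcal X$ in this seminorm, and the number needed does not depend on $d$. Appendix C specifies $n$, $N$ and $\sigma$.

> **Algorithm 2: Conservative Random Cover**
>
> **Input:** $r$, $\varepsilon$, $\delta$, $T$.
> 1. Play the baseline $n$ times. From the data, build a polynomial estimate $\hat\mu$ and the seminorm $N$.
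> 2. Repeat $\lceil4e^{r^2/(2\sigma^2)}\log(2/\delta)\rceil$ times:
>    - Draw $g$ and compute $x_0\in\arg\min_{x\in\mathcal X}N(\sigma g-x)$.
>    - For a general convex set, record $x_0$. For the ball, solve the convex program (8) around $x_0$ and record its rounding.
> 3. Let $\hat x$ be the recorded arm with the largest $\hat\mu$. If $\hat\mu(\hat x)<\hat\mu(0)+2\varepsilon$, reset $\hat x=0$.
> 4. Play $\hat x$ in all remaining rounds.

Hermite estimation followed by a dimension-free search appears in Diakonikolas et al. (2021), and Eldan (2018) measures complexity by the Gaussian width of a gradient set. The main new ingredient is for the ball. A much coarser cover suffices to make $\mu$ nearly *quadratic* on each cell, and these quadratics can be optimized (Lemma 12 and Appendix C.3).

## 5 Regret Analysis

All proofs are in the appendix.

### 5.1 Arbitrary arm set, with replay

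**Assumption 3.** For every $x\in\mathcal X$, $d_2(p_x\|p_b)\le v$.

Assumption 1 implies this with $v=e^{r^2}$.

**Theorem 4.** Algorithm 1 uses $T$ draws from $p_b$ and $\mathcal O(T\log T)$ further operations. It satisfies (1) with probability at least $1-\delta$. Let

$$R=9\sqrt{vLT}+\frac{4vL\log(eT)}{\alpha\mu_b}.$$

1. Under Assumption 3, $\mathbb E\,\mathrm{Regret}(T)\le R+\delta T$.
2. Under Assumption 1, with input $v=e^{r^2/2+r\sqrt{2\log T}}\log(eT/\delta)$, we have $\mathrm{Regret}(T)\le R+1$ with probability at least $1-2\delta$.

With $\delta=1/T$, the first part gives $\tilde{\mathcal O}(\sqrt{vT}+v/(\alpha\mu_b))$. No dimension, covering number or Lipschitz constant appears. For fixed $r$, the second part gives $T^{1/2+o(1)}$ with high probability.

The term $\sqrt{vT}$ is unavoidable under Assumption 3 for integer $2\le v\le T$. Take $p_b$ uniform on $v$ seeds and add the point masses as arms. This is a $v$-armed bandit, and the hard instances of Auer et al. (2002) all have the same $\mu_b$.

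### 5.2 Compact arm set, with resampling

**Theorem 5.** Suppose Assumption 1 holds, and let $k=r^2+\log(1/\varepsilon)$. Algorithm 2 plays the baseline for $n=(2d)^{\mathcal O(k)}\log(1/\delta)$ rounds. With probability at least $1-\delta$, it then finds an arm with

$$\mu(\hat x)\ \ge\ \max\{\mu_b,\ \mu^\star-C\varepsilon\}.$$

The time needed is

$$\mathrm{poly}(n)\,e^{\mathcal O(r^4/\varepsilon^2)}\ \text{ for any convex }\mathcal X,\qquad\qquad \mathrm{poly}(n)\,e^{\mathcal O(r^3k^2/\varepsilon)}\ \text{ for }\mathcal X=B_r.$$

On this event every arm played is at least as good as the baseline. So (1) holds even with $\alpha=0$, and $\mu_b$ need not be known.

Fix $r$. For large $T$, take $\varepsilon=r^2/\sqrt{\log T}$ in the first case and $\varepsilon=(\log\log T)^2/\log T$ in the second. The search is run only if $n<T$, so the total time is polynomial in $d$ and $T$. The regret is at most $n+C\varepsilon T$, that is,

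$$n+\mathcal O\!\left(\frac{r^2T}{\sqrt{\log T}}\right)\ \text{ for convex }\mathcal X,\qquad\qquad n+\mathcal O\!\left(\frac{T(\log\log T)^2}{\log T}\right)\ \text{ for }B_r.$$

The burn-in $n$ is at most $\sqrt T\log(1/\delta)$ when $\log(2d)\le c\log T/\log\log T$.

The proof for the ball has a consequence outside PO. It computes the spectral norm of a symmetric 3-tensor $A$ within $\varepsilon\|A\|_F$ in time $\mathrm{poly}(d)\exp(\mathcal O(\varepsilon^{-1}\log^2(1/\varepsilon)))$. The scheme of de la Vega et al. (2005) has an exponent of order $\varepsilon^{-2}$. Barak et al. (2017) obtained a similar square-root saving for a related problem by different means.

### 5.3 Lower bounds

**Assumption 6.** There are constants $D,\kappa,c_0>0$ with the following property. No randomized algorithm running in time $\mathcal O(2^{c_0d})$ estimates $2\,\mathrm{MaxCut}(G)/(Dd)$ within $\kappa$, with probability $2/3$, on all $d$-vertex graphs $G$ of degree at most $D$.

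This follows from randomized Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017) by the linear-size reductions of Papadimitriou and Yannakakis (1991).

**Assumption 7.** Let $W\in(\mathbb R^d)^{\otimes3}$ have independent standard normal entries, and let $u$ be uniform on the unit sphere. For all fixed $\lambda,\eta>0$, no algorithm running in time $\exp(d^{1-\eta})$ distinguishes $W$ from $W+\lambda\sqrt d\,u^{\otimes3}$ with error tending to zero.

This is the hardness of tensor PCA predicted by the low-degree method (Kunisky et al., 2019).

**Theorem 8.** The following hold under Assumption 1, even if $f$ can be evaluated everywhere and (1) is dropped.

1. Suppose Assumption 6 holds. Let $r\in[1,d^{1/4}]$ be a constant or an efficiently computable function of $d$. Let $\mathcal X=[-r/\sqrt d,r/\sqrt d]^d$ and $\varepsilon=\kappa r^2/(12\sqrt d)$.
   - No algorithm finds an $\varepsilon$-optimal arm with probability $2/3$ in time $\exp(c\,r^4/\varepsilon^2)$.
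   - For fixed $r$ and $a\ge1$, every resampling learner running in time $(dT)^a$ has expected regret at least $c\,r^2T/\sqrt{a\log T}$, on instances with arbitrarily large $T$.
2. Suppose Assumption 7 holds. Let $\mathcal X=B_1$ and $\eta\in(0,1)$.
   - No algorithm finds an $\varepsilon$-optimal arm with probability $2/3$ in time $d^{\mathcal O(\log(1/\varepsilon))}\exp(\varepsilon^{-1+\eta})$.
   - Every polynomial-time resampling learner has expected regret at least $T/(\log T)^{1+\eta}$, on instances with arbitrarily large $T$.

The regret instances have $d\le\mathrm{polylog}\,T$, so the burn-in of Theorem 5 is negligible on them. For the cube, the exponent $r^4/\varepsilon^2$ is tight in both parameters.

## 6 Conclusion

Under the stated hardness assumptions, no better optimizer can give optimistic importance sampling both polynomial time and regret $T^{1-c}$. Replaying seeds removes this obstacle, and removes the dimension from the regret as well. Its price is that the learner ends with a good seed rather than a good member of $\mathcal X$.

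As in earlier work, the divergence bound grows exponentially with $r^2$. We have not shown that the burn-in of Theorem 5 or the $1/\alpha$ term of Theorem 4 is necessary. It also remains open whether the exponent for the ball is tight under a worst-case assumption.

# Appendix

## A Proof of Lemma 2

Set $u_1=z$ and $S_1=I$, and let $S^+$ denote the pseudoinverse. With fresh standard normal vectors $\xi_h$, policy $\pi^z$ plays and updates

$$a_h=\Phi_hS_h^+u_h+(I-\Phi_hS_h^+\Phi_h^\top)^{1/2}\xi_h,\qquad u_{h+1}=u_h-\Phi_h^\top a_h,\qquad S_{h+1}=S_h-\Phi_h^\top\Phi_h.$$

Since $\Phi_h^\top\Phi_h\preceq S_h$, we have $\Phi_hS_h^+S_h=\Phi_h$ and $\Phi_hS_h^+\Phi_h^\top\preceq I$.

Suppose that $u_h\sim\mathcal N(S_hx,S_h)$ given the observations and actions so far, as holds for $h=1$. Then $a_h\sim\mathcal N(\Phi_hx,I)$ and $\mathrm{Cov}(u_h,a_h)=\Phi_h^\top$. Hence $u_{h+1}$ is independent of $a_h$ and has law $\mathcal N(S_{h+1}x,S_{h+1})$. The next observation depends only on the history and on $a_h$, so the induction continues. ∎

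## B Proof of Theorem 4

For the analysis, extend the list to an infinite i.i.d. sequence. The next lemma is the Poisson functional representation (Li and El Gamal, 2018; Li and Anantharam, 2021).

**Lemma 9.** If $P\ll p_b$, there is a random index $I$ with $z_I\sim P$ and $\mathbb EI\le1+d_2(P\|p_b)$.

*Proof.* Let $\omega=dP/dp_b$, and let $s_1<s_2<\cdots$ be an independent unit-rate Poisson process. The points $(z_i,s_i/\omega(z_i))$ with $\omega(z_i)>0$ form a Poisson process of intensity $P\otimes\mathrm{Leb}$. Let $I$ index the lowest point and let $\Theta$ be its height. Then $z_I\sim P$ and $\Theta\sim\mathrm{Exp}(1)$ are independent.

Given $(z_I,\Theta)$, the other points $(z_i,s_i)$ form a Poisson process with intensity $p_b\otimes\mathrm{Leb}$ restricted to $\{s>\Theta\omega(z)\}$. So the conditional mean of $I-1$ is at most $s_I=\Theta\omega(z_I)$. This has expectation $\mathbb E_P\,\omega=d_2(P\|p_b)$. ∎

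Define

$$W_t=\max\Big\{\mu_b,\ \sup_{i\ge1}\big(f(z_i)-\lambda_ti\big)\Big\}.$$

Since $\lambda_t\ge1/T$, seeds with $i>T$ do not affect $W_t$.

**Tracking $W_t$.** By Hoeffding's inequality and a union bound over pairs $(i,n_i)$, with probability at least $1-\delta$ we always have

$$0\le U_i-f(z_i)\le b(n_i),\qquad b(n)=\min\{1,\sqrt{2\ell/n}\},\quad b(0)=1.$$

Work on this event and fix $s\le t$. If round $s$ plays the baseline, then $W_s=\mu_b=m_s$. If it executes seed $i$ after $n$ earlier executions, then $W_s\le U_i-\lambda_si$. As $\lambda_s\ge\lambda_t$, this gives $W_s-m_s\le b(n)-\lambda_ti$.

For every $h>0$,

$$\sum_{n\ge0}(b(n)-h)_+\le\mathbb 1\{h<1\}+\int_0^\infty\big(\sqrt{2\ell/n}-h\big)_+dn\le\frac{3\ell}{h}.$$

Each pair $(i,n)$ occurs at most once. Therefore

$$\sum_{s\le t}(W_s-m_s)\le\sum_{i\le T}\frac{3\ell}{\lambda_ti}\le\frac L{\lambda_t}\le\min\{\alpha\mu_bt,\ \sqrt{vLt}\}. \tag{2}$$

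Since $W_s\ge\mu_b$, this proves (1).

**Part 1.** Lemma 9 with $P=p_x$ gives $\mathbb EW_t\ge\mu(x)-2v\lambda_t$ for every $x$. Also

$$2v\sum_{t\le T}\lambda_t\le8\sqrt{vLT}+\frac{4vL\log(eT)}{\alpha\mu_b}. \tag{3}$$

Add (2) at $t=T$. The failure event contributes at most $\delta T$.

**Part 2.** Let $S=e^{r^2/2+r\sqrt{2\log T}}$. Under $p_x$, the variable $\log(dp_x/dp_b)$ has law $\mathcal N(\|x\|^2/2,\|x\|^2)$. It therefore exceeds $\log S$ with probability at most $1/T$. For $\theta\ge0$, it follows that

$$\mu^\star-\theta\le S\,\mathbb E_{p_b}(f-\theta)_++1/T.$$

By independence of the seeds,

$$\mathbb P(W_t<\theta)\le\exp\Big(-\sum_{i\ge1}p_b(f\ge\theta+\lambda_ti)\Big)\le\exp\Big(1-\frac{\mathbb E_{p_b}(f-\theta)_+}{\lambda_t}\Big).$$

Take $\theta=\mu^\star-1/T-v\lambda_t$, where $v=S\log(eT/\delta)$. The probability is then at most $\delta/T$, and it is zero if $\theta<0$. A union bound over $t$, together with (2) and (3), proves the claim.

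**Running time.** Keep the values $U_i-\lambda_ti$ in a heap. Each round changes at most one key. The heap is rebuilt only when $\lambda_t$ changes, which happens $\mathcal O(\log T)$ times. ∎

## C Proof of Theorem 5

Let $x^\star$ be an optimal arm and let $p=1+r^2$.

### C.1 Two lemmas

**Lemma 10.** From $n=(2d)^{\mathcal O(k)}\log(1/\delta)$ baseline rounds, in time $\mathrm{poly}(n)(2r/\varepsilon)^{\mathcal O(r^2)}$, one can compute a polynomial $\hat\mu$ and, for $j\in\{1,3\}$, symmetric $j$-tensors $A^{(j)}_1,\dots,A^{(j)}_M$ of Frobenius norm at most 1. With probability at least $1-\delta/2$, for all $x\in B_r$ and $w\in B_{2r}$,

$$\|\nabla^j\mu(x)-\nabla^j\hat\mu(x)\|_F\le\varepsilon/(2r)^3\qquad(j=0,1,2), \tag{4}$$

$$|\nabla^j\mu(x)[w]|\le20\Big(\frac1M\sum_i\big|A^{(j)}_i[w]\big|^p\Big)^{1/p}+21\varepsilon\qquad(j=1,3). \tag{5}$$

*Proof.* Let $(h_\beta)$ be the orthonormal Hermite basis and let $f_\beta=\mathbb Ef(g)h_\beta(g)$. Then $\sum f_\beta^2\le1$ and $\mu(x)=\sum_\beta f_\beta x^\beta/\sqrt{\beta!}$. Hence

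$$\|\nabla^j\mu(0)\|_F^2=j!\sum_{|\beta|=j}f_\beta^2\le j!.$$

Define $F(y)=\mathbb Ef(y+g/\sqrt2)$. Applying the last bound to translates and dilates of $f$ gives $\|\nabla^jF(y)\|_F\le\sqrt{2^jj!}<7$ for all $y$ and $j\le3$.

Let $Y\sim\mathcal N(0,I/2)$ and $\omega_x(y)=e^{2\langle x,y\rangle-\|x\|^2}$. Since $\mu(x)=\mathbb EF(x+Y)$,

$$\nabla^j\mu(x)=\mathbb E\big[\omega_x(Y)\nabla^jF(Y)\big],\qquad\|\omega_x(Y)\|_{L^s}=e^{(s-1)\|x\|^2}. \tag{6}$$

*Estimation.* Let $K=\lceil Ck\rceil$. In a baseline round, the payoff times $h_\beta(z)$ has mean $f_\beta$ and variance at most 1. There are at most $(d+1)^K$ indices with $|\beta|\le K$. So with $n$ rounds, median-of-means estimates satisfy $\sum_{|\beta|\le K}(\hat f_\beta-f_\beta)^2\le2^{-K}$ with probability at least $1-\delta/4$. Set $\hat f_\beta=0$ for $|\beta|>K$.

Mehler's formula reads $F(y)=\sum f_\beta2^{-|\beta|/2}h_\beta(\sqrt2y)$. Define $\hat F$ and $\hat\mu$ by replacing $f_\beta$ with $\hat f_\beta$ in the two expansions. This pair also satisfies (6). For $j\le3$,

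$$\mathbb E\|\nabla^j(F-\hat F)(Y)\|_F^2\le8\sum_\beta(1+|\beta|)^32^{-|\beta|}(f_\beta-\hat f_\beta)^2=\mathcal O(2^{-K/2}).$$

If the constant in $K$ is large enough, this is at most $\big(e^{-r^2}\varepsilon/(2r)^3\big)^2$. Cauchy–Schwarz in (6) now gives (4).

*The tensors.* Let $A(y)$ be the projection of $\nabla^j\hat F(y)/7$ onto the Frobenius unit ball. Projecting does not increase the distance to $\nabla^jF(y)/7$. Use (6), then Hölder's inequality with exponents $p$ and $1+r^{-2}$:

$$|\nabla^j\mu(x)[w]|\le7\,\mathbb E\big[\omega_x(Y)\,|A(Y)[w]|\big]+\varepsilon\le7e\big(\mathbb E|A(Y)[w]|^p\big)^{1/p}+\varepsilon.$$

Put $A_i^{(j)}=A(Y_i)$ for independent copies $Y_i$ of $Y$. This uses no episodes. On $B_{2r}$, each map $w\mapsto|A(y)[w]|^p$ is bounded by $(2r)^{3p}$ and is $3p(2r)^{3p}$-Lipschitz. Apply Hoeffding's inequality on a net, with $M=d(2r/\varepsilon)^{\mathcal O(p)}\log(1/\delta)$. With probability at least $1-\delta/4$, the empirical $p$-th moments are then uniformly within $\varepsilon^p$ of the true ones. Taking $p$-th roots and using $7e<20$ gives (5). ∎

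The next lemma is the key step in the standard proof of the dual Sudakov inequality (Ledoux and Talagrand, 1991).

**Lemma 11.** Let $N$ be a seminorm with $\mathbb EN(g)\le\Gamma$, and let $x_0$ minimize $N(\sigma g-x)$ over $\mathcal X$. Then $N(x^\star-x_0)\le4\sigma\Gamma$ with probability at least $\frac12e^{-r^2/(2\sigma^2)}$.

*Proof.* The set $E=\{N\le2\sigma\Gamma\}$ is symmetric, and $\mathbb P(\sigma g\in E)\ge1/2$ by Markov's inequality. By a change of measure and symmetry,

$$\mathbb P(\sigma g\in x^\star+E)=e^{-\|x^\star\|^2/(2\sigma^2)}\,\mathbb E\big[\mathbb 1_E(\sigma g)\cosh(\langle x^\star,g\rangle/\sigma)\big]\ge\tfrac12e^{-r^2/(2\sigma^2)}.$$

On this event, both $x^\star$ and $x_0$ are within $2\sigma\Gamma$ of $\sigma g$ in the seminorm $N$. ∎

Condition on (4) and (5). We show below that each repetition in step 2 records a $C\varepsilon$-optimal arm with probability at least $\frac14e^{-r^2/(2\sigma^2)}$.

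This suffices. All repetitions fail with probability at most $\delta/2$. By (4), step 3 loses at most $6\varepsilon$ more and ensures $\mu(\hat x)\ge\mu_b$. The factor $(2r/\varepsilon)^{\mathcal O(r^2)}$ is absorbed by both stated running times.

### C.2 General convex sets

Take

$$N(w)=\Big(\frac1M\sum_i|\langle A_i^{(1)},w\rangle|^p\Big)^{1/p},\qquad\sigma=\varepsilon/r.$$

By Jensen's inequality, $\mathbb EN(g)\le\sqrt p\le\sqrt2\,r$. On the event of Lemma 11, $N(x^\star-x_0)\le6\varepsilon$. The mean value theorem and (5) give $\mu^\star-\mu(x_0)\le141\varepsilon$. The exponent in the number of repetitions is $r^2/(2\sigma^2)=r^4/(2\varepsilon^2)$.

### C.3 The ball

We bound the cubic Taylor remainder by the *square* of a matrix seminorm. Matrix concentration was used to build nets by Brandão and Harrow (2015), and to round semidefinite programs by Nemirovski (2007) and So (2011).

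**Lemma 12.** Let $A$ be a symmetric 3-tensor with $\|A\|_F\le1$, and let $\tau=4^{-J}$ for an integer $J\ge0$. One can compute in polynomial time a linear map $X$ from $\mathbb R^d$ to symmetric matrices such that

$$\sum_aX(e_a)^2\preceq I,\qquad\operatorname{tr}\sum_aX(e_a)^2\le\frac4\tau,\qquad|A[w]|\le4\|w\|\,\|X(w)\|^2+\tau\|w\|^3\quad\text{for all }w.$$

*Proof.* Let $A_a$ be the matrix slices of $A$. Put $A(w)=\sum_aw_aA_a$ and $\Lambda=\sum_aA_a^2$, so that $\operatorname{tr}\Lambda\le1$. For $s\in\{1,2^{-1},\dots,2^{-J}\}$, let $R_s=(\Lambda+s^2I)^{-1/2}$. Let $X(w)$ be block diagonal with blocks

$$X_0(w)=\begin{pmatrix}0&(\Lambda^{1/2}w)^\top\\ \Lambda^{1/2}w&0\end{pmatrix}\qquad\text{and}\qquad X_s(w)=sR_sA(w)R_s.$$

We have $\sum_aX_0(e_a)^2=\operatorname{diag}(\operatorname{tr}\Lambda,\Lambda)\preceq I$, with trace at most 2. Since $s^2R_s^2\preceq I$, we also have $\sum_aX_s(e_a)^2\preceq R_s\Lambda R_s\preceq I$, with trace at most $s^{-2}$. This proves the first two claims.

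For $w\ne0$, let $\zeta=\|\Lambda^{1/2}w\|$. Then $\zeta\le\min\{\|w\|,\|X(w)\|\}$. For each $s$,

$$|A[w]|=|w^\top A(w)w|\le s^{-1}\|X_s(w)\|\,\|R_s^{-1}w\|^2\le\|X(w)\|\big(\zeta^2/s+s\|w\|^2\big).$$

Choose the smallest available $s\ge\zeta/\|w\|$. Then $s\le2\zeta/\|w\|+\sqrt\tau$, so

$$|A[w]|\le3\|w\|\,\|X(w)\|^2+\sqrt\tau\,\|w\|^2\|X(w)\|.$$

The AM–GM inequality finishes the proof. ∎

**The seminorm.** Let $\tau$ be the largest power of $1/4$ that is at most $\varepsilon/(2r)^3$, and let $q=\lceil p+\log(4/\tau)\rceil=\mathcal O(k)$. Apply Lemma 12 to each $A_i^{(3)}$, and let $X$ now be the direct sum of the $M$ resulting maps. For $V\succeq0$, define

$$N(w)=\Big(\frac1M\operatorname{tr}X(w)^{2q}\Big)^{\frac1{2q}},\qquad\Psi(V)=\Big(\frac1M\operatorname{tr}\Big(\sum_{a,b}V_{ab}X(e_a)X(e_b)\Big)^q\Big)^{\frac1q}.$$

The inner linear map sends $ww^\top$ to $X(w)^2\succeq0$. So $\Psi$ is convex and monotone in the semidefinite order, and $\Psi(ww^\top)=N(w)^2$. Lemma 12 gives $\Psi(I)\le(4/\tau)^{1/q}\le e$.

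We use the noncommutative Khintchine inequality (Mackey et al., 2014). For symmetric matrices $H_i$, independent uniform signs $\xi_i$ and an integer $q\ge1$,

$$\mathbb E\operatorname{tr}\Big(\sum_i\xi_iH_i\Big)^{2q}\le(2q-1)^q\operatorname{tr}\Big(\sum_iH_i^2\Big)^q.$$

By the central limit theorem, it also holds for standard normal $\xi_i$. In either case, Jensen's inequality gives

$$\mathbb E\,N\Big(\sum_i\xi_iu_i\Big)^2\le2q\,\Psi\Big(\sum_iu_iu_i^\top\Big). \tag{7}$$

In particular, $\mathbb EN(g)\le\sqrt{2eq}$. Take $\sigma^2=\varepsilon/(rq^2)$, so that $r^2/(2\sigma^2)=\mathcal O(r^3k^2/\varepsilon)$. On the event of Lemma 11,

$$N(x^\star-x_0)^2\le\Delta:=\frac{90\,\varepsilon}{rq}.$$

**The quadratic model.** Let $Q$ be the second-order Taylor polynomial of $\hat\mu$ at $x_0$. Since $q\ge p$, Lemma 12 and (5) give $|\nabla^3\mu(x)[w]|\le160\,rN(w)^2+41\varepsilon$ for $x\in B_r$ and $w\in B_{2r}$. Taylor's theorem and (4) then yield

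$$|\mu(x)-Q(x)|\le27\,r\,N(x-x_0)^2+8\varepsilon\qquad\text{for all }x\in B_r.$$

The algorithm solves the convex program

$$\begin{aligned}\max_{w,V}\quad&\hat\mu(x_0)+\langle\nabla\hat\mu(x_0),w\rangle+\tfrac12\langle\nabla^2\hat\mu(x_0),V\rangle\\ \text{subject to}\quad&V\succeq ww^\top,\qquad\|x_0\|^2+2\langle x_0,w\rangle+\operatorname{tr}V\le r^2,\qquad\Psi(V)\le\Delta.\end{aligned}\tag{8}$$

The pair $(0,0)$ is always feasible. On the event of Lemma 11, so is $w=x^\star-x_0$ with $V=ww^\top$. The optimal value is then at least $Q(x^\star)$.

**Rounding.** For an optimal $(w,V)$, let $\bar x=x_0+w$ and $\Sigma=V-ww^\top$. Then $\|\bar x\|^2+\operatorname{tr}\Sigma\le r^2$.

Put $u=\Sigma\bar x/\sqrt{\bar x^\top\Sigma\bar x}$, or $u=0$ if $\Sigma\bar x=0$. The matrix $\Sigma-uu^\top$ is positive semidefinite and annihilates $\bar x$. It therefore equals $\sum_iu_iu_i^\top$ for vectors $u_i$ orthogonal to each other and to $\bar x$.

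Draw uniform signs $\xi_i$ and set $x'=\bar x+\sum_i\xi_iu_i$. If $u=0$, record $x=x'$. Otherwise, the equation

$$s^2\|u\|^2+2s\langle x',u\rangle=\|u\|^2$$

has two roots of opposite signs. Draw $s$ from these roots with conditional mean zero, and record $x=x'+su$. The equation forces $\mathbb E[s^2\mid x']=1$.

By construction, $\|x\|^2=\|\bar x\|^2+\operatorname{tr}\Sigma\le r^2$ always. Moreover $x-x_0$ has mean $w$ and second moment $V$, so $\mathbb EQ(x)\ge Q(x^\star)$. Each of $ww^\top$, $uu^\top$ and $\sum u_iu_i^\top$ is at most $V$. Hence (7) gives

$$\mathbb EN(x-x_0)^2\le3(\Delta+2q\Delta+\Delta)\le12q\Delta.$$

Applying the Taylor bound at $x$ and at $x^\star$, we obtain

$$\mu^\star-\mathbb E\mu(x)\le27r(12q+1)\Delta+16\varepsilon=\mathcal O(\varepsilon).$$

Since $\mu(x)\le\mu^\star$, Markov's inequality makes $x$ $C\varepsilon$-optimal with conditional probability at least $1/2$. This proves Theorem 5. ∎

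For the claim about a symmetric 3-tensor with $\|A\|_F=1$, take $r=1$, $\mu(x)=\hat\mu(x)=A[x]$, $M=1$ and $A_1^{(3)}=A$. Then (4) and the case $j=3$ of (5) hold, and these are all that Appendix C.3 uses.

## D Proof of Theorem 8

### D.1 The cube

Let $\mathcal L$ be the Laplacian of a $d$-vertex graph $G$ of degree at most $D$. The matrix $B=\mathcal L/(2D\sqrt d)$ has eigenvalues $b_j\in[0,d^{-1/2}]$. Write $\prod_j(1-2\mathrm ib_j)^{-1/2}=\rho e^{\mathrm i\varphi}$. Then $\rho=\prod_j(1+4b_j^2)^{-1/4}\ge1/e$. Use the noiseless payoff

$$f(z)=\tfrac12+\tfrac12\sin(z^\top Bz-\varphi).$$

The Gaussian integral gives

$$\mu(x)=\tfrac12+\tfrac\rho2\operatorname{Im}\exp\big(\mathrm i\,x^\top B(I-2\mathrm iB)^{-1}x\big).$$

Each number $\mathrm ib_j/(1-2\mathrm ib_j)$ has nonpositive real part and lies within $2/d$ of $\mathrm ib_j$. The exponential is 1-Lipschitz on the left half-plane. Hence, on $\mathcal X$,

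$$\big|\mu(x)-\tfrac12-\tfrac\rho2\sin(x^\top Bx)\big|\le\rho r^2/d.$$

Let $\theta=r^2/\sqrt d\le1$ and $\gamma(x)=x^\top Bx/\theta$. On $\mathcal X$, the function $\gamma$ is convex with values in $[0,1]$. Its maximum is attained at a vertex and equals $\gamma^\star=2\,\mathrm{MaxCut}(G)/(Dd)$. The sine has slope at least $1/2$ on $[0,1]$, so

$$0\le\gamma^\star-\gamma(x)\le\frac{4e}{\theta}\big(\mu^\star-\mu(x)\big)+\frac8{\sqrt d}.$$

For large $d$, an arm with gap at most $\varepsilon=\kappa\theta/12$ therefore estimates $\gamma^\star$ within $\kappa$. Since $d=(\kappa/12)^2r^4/\varepsilon^2$, Assumption 6 gives the first claim.

For the second claim, simulate the learner for $T=\lfloor2^{c_0d/(2a)}\rfloor$ rounds and output $\max_t\gamma(x_t)$. This takes time $\mathrm{poly}(d)\,2^{c_0d/2}$. If the expected regret is at most $T\varepsilon/3$, Markov's inequality shows that some $x_t$ is $\varepsilon$-optimal with probability at least $2/3$. By Assumption 6, for infinitely many $d$ some graph must therefore force expected regret above $T\varepsilon/3\ge c\,r^2T/\sqrt{a\log T}$.

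### D.2 The ball

Let $A$ be the tensor to be tested in Assumption 7. The standard net bound gives a constant $C_0$ such that $\max_{B_1}|W[x]|\le C_0\sqrt d$ with probability tending to one. Take $\lambda=2C_0+2$. With probability tending to one, $\|A\|_F\le2d^{3/2}$ and

$$\max_{B_1}A[x]\le C_0\sqrt d\ \text{ without the spike},\qquad\max_{B_1}A[x]\ge(C_0+2)\sqrt d\ \text{ with it}.$$

Let $\bar A$ be the symmetrization of $A/(2d^{3/2})$, and put

$$H(z)=\bar A[z]-3\sum_{i,j}\bar A_{iij}z_j.$$

Then $\mathbb EH(x+g)=\bar A[x]$ and $\mathbb EH(g)^2=6\|\bar A\|_F^2\le6$. Gaussian hypercontractivity gives $\|H(g)\|_{L^s}\le\sqrt6\,s^{3/2}$ for $s\ge2$. So $b=C\log^{3/2}d$ satisfies $\mathbb E(|H(g)|-b)_+^2\le d^{-4}$.

Let $f=\frac12+\frac1{2b}\max\{-b,\min\{b,H\}\}$. Cauchy–Schwarz and $d_2(p_x\|p_0)\le e$ give, on $B_1$,

$$\Big|\mu(x)-\frac12-\frac{A[x]}{4b\,d^{3/2}}\Big|\le\frac1{b\,d^2}.$$

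Set $\varepsilon=1/(8bd)$. With the spike and for large $d$, every $\varepsilon$-optimal arm has $A[x]\ge(C_0+1)\sqrt d$. Without the spike, no arm does.

Running an optimizer $d$ times and checking this inequality therefore detects the spike with vanishing error. An optimizer with the running time in the first claim would do so in time $\exp(d^{1-\eta/2})$, contradicting Assumption 7.

For the second claim, take $T=\lceil\exp(d^{1/(1+\eta/2)})\rceil$. For large $d$, we have $T/(\log T)^{1+\eta}\le T\varepsilon/3$. A learner with at most this expected regret plays an $\varepsilon$-optimal arm with probability at least $2/3$. If it ran in polynomial time, testing all its arms over $d$ runs would detect the spike in time $\exp(\mathcal O(d^{1/(1+\eta/2)}))$. This again contradicts Assumption 7. ∎
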